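# Fast Locality Sensitive Hashing with the Exact Law of E2LSH on Any $t$ Points, at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing $k$ hash values of an $n$-dimensional vector with the classic Euclidean scheme E2LSH takes $O(nk)$ time. The faster scheme FastLSH recovers the collision probability of E2LSH for a fixed pair, but only as its sample size tends to infinity. We determine, up to logarithmic factors, the cost of reproducing E2LSH exactly on any number of points. For all $n,k,t$ we give a hash family, ExactLSH, with worst-case evaluation time $O((n+k)\,t\log(2t)\log(2\min\{n,k\}))$. Its $kt$ values on any $t$ points have the same joint law as those of $k$ independent E2LSH functions. The implied constant is absolute, so $t$ may grow with the dimension. For $t\le\min\{n,k\}$, every linear circuit with this property needs $\Omega((n+k)t)$ gates.

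## 1. Introduction

Nearest neighbor search asks for the point of a dataset that is closest to a query. In high dimensions one usually settles for an approximate nearest neighbor (ANN), and locality-sensitive hashing (LSH) is the standard way to find one with a guarantee (Indyk & Motwani, 1998). Under the $l_2$ norm, E2LSH (Datar et al., 2004) multiplies the input by a $k\times n$ Gaussian matrix and rounds the result. This product dominates the cost of hashing.

Tan et al. (2023) proposed FastLSH, in which each hash projects only $m$ sampled coordinates. Their main result (Theorem 4.6 and Corollary 4.7) is that the projected difference of a fixed pair becomes Gaussian as $m\to\infty$. For $m\ll n$ the approximation cannot hold for all pairs. Two points that differ in one coordinate collide with probability at least $1-m/n$, however far apart they are.

Other fast schemes are also approximate. Dasgupta et al. (2011) use Hadamard transforms to hash in time $O(n\log n+k)$. Verma & Pratap (2025) use count sketches, with an asymptotic guarantee under moment assumptions on the input. In Fastfood (Le et al., 2013) each projection is exactly Gaussian but different projections are dependent, although they concentrate almost as well as independent ones (Mahabadi et al., 2026). For many vectors at once, the closest result is that of Chen et al. (2026). They show that $O((t+\log d)\log(d/\varepsilon))$ linear-time rounds of the parallel Kac walk act on $t$ vectors in dimension $d$ like a uniform rotation, up to total variation $\varepsilon$. This bound diverges as $\varepsilon\to0$.

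**Our Contribution:** We replace the limit theorem for one pair by an identity for any $t$ points and all $k$ hashes (Theorem 4.7). For $k\ge n$ the cost per hash is $O(t\log(2t)\log n)$, against a lower bound of $t/2$ for every $t\le n$ (Theorem 4.9). For constant $t$ the cost per hash is $O(\log n)$, and the underlying unitary circuit has optimal size.

The result is theoretical. It assumes exact real arithmetic, and its constants are large. The family also uses a few stored matrices that depend only on $n,k,t$. A random choice of them is valid with probability at least $0.99$, and a valid choice is exact for all inputs. We do not know how to certify a choice efficiently.

## 2. Preliminaries

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. Arithmetic, floors, elementary functions, and draws from uniform and gamma distributions have unit cost.

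The dimension $d$ is a power of two, and $H$ is the normalized Hadamard matrix. Each occurrence of $D,D',D_1,D_2$ in a construction is a diagonal matrix of fresh independent uniform phases. A *gate* is a unitary acting on two coordinates. Permutations and diagonal unitaries take $O(d)$ gates, $H$ takes $O(d\log d)$, and any $q\times q$ unitary takes $O(q^2)$.

### 2.1 LSH for $l_2$ Norm

A family is $(R,R',p_1,p_2)$-sensitive if pairs at distance at most $R$ collide with probability at least $p_1$, and pairs at distance at least $R'$ with probability at most $p_2$. The $k$ values of E2LSH are
$$h(v)=\lfloor (Av+b)/w\rfloor\in\mathbb Z^k,\tag{1}$$
where $A$ has independent $\mathcal N(0,1)$ entries and $b$ is uniform on $[0,w]^k$. At distance $s$, each coordinate collides with probability $p_w(s)=\mathbb E(1-s|g|/w)_+$, where $g\sim\mathcal N(0,1)$.

### 2.2 Probabilistic Tools

**Fact 2.1.** Let $\xi_j$ be independent uniform phases or signs.

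(a) (Talagrand, 1995) A convex $L$-Lipschitz function of $\xi$ exceeds its mean by $\tau$ with probability at most $Ce^{-c\tau^2/L^2}$.

(b) (Decoupling; see Vershynin, 2018, §6.1) For vectors $a_{ij}$, a convex function $\Psi$ and an independent copy $\xi'$,
$$\mathbb E\Psi\Big(\sum_{i\ne j}\xi_i\bar\xi_ja_{ij}\Big)\le\mathbb E\Psi\Big(4\sum_{i\ne j}\xi_i\bar\xi'_ja_{ij}\Big).$$

**Fact 2.2** (Rudelson & Vershynin, 2008; Foucart & Rauhut, 2013, Lemma 12.36). If $E$ is a diagonal matrix of random signs, then $\mathbb E\max_{|S|\le s}\|(HEH)_{S,S}\|\le C\sqrt{s/d}\,\log^2d$.

**Fact 2.3** (Marcus et al., 2015; Cohen, 2016). For $q\ge3$ and every $\ell$, one can construct in polynomial time a $q$-regular bipartite multigraph on $\ell+\ell$ vertices whose biadjacency matrix has second singular value at most $2\sqrt q$.

### 2.3 Functions on the Unitary Group

The irreducible representations $\pi_\lambda$ of $\mathrm U(d)$ are indexed by nonincreasing $\lambda\in\mathbb Z^d$. Put $\hat\mu(\lambda)=\int\pi_\lambda\,d\mu$ for a measure and $\hat f(\lambda)=\int f\pi_\lambda\,dU$ for a function, where $dU$ is Haar measure.

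Let $\Lambda_t$ be the set of $\lambda$ with at most $t$ positive and at most $t$ negative entries. Let $\mathcal P_t$ be the span of the functions $U\mapsto\varphi(UY)$, where $Y\in\mathbb C^{d\times t}$ and $\varphi$ is a polynomial in the entries and their conjugates. Then $\mathcal P_t$ is closed under conjugation, and $\mathcal P_t\mathcal P_t\subseteq\mathcal P_{2t}$.

**Fact 2.4.**

(a) (Peter–Weyl theorem and the branching rule) $\mathcal P_t$ is the span of the matrix coefficients of the $\pi_\lambda$ that have a $\mathrm U(d-t)$-fixed vector. These are exactly the $\lambda\in\Lambda_t$.

(b) (Eymard, 1964) The norm $\|f\|_{\mathcal A}=\sum_\lambda\dim\pi_\lambda\,\|\hat f(\lambda)\|_1$ is complete and submultiplicative, and it dominates $\|f\|_\infty$.

(c) (Weyl's first fundamental theorem) Let $B_+,B_-\in\mathbb C^{q\times r}$. A polynomial in $B_+$ and $\bar B_-$ that is invariant under $B_\pm\mapsto UB_\pm$ for all $U\in\mathrm U(q)$ is a polynomial in $B_-^*B_+$.

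## 3. Exact LSH via Reweighted Random Circuits

### 3.1 The Proposed LSH Function Family

ExactLSH keeps formula (1) and changes the law of $A$. Let $d$ be the least power of two with $d\ge\min\{n,k\}$, and put $r=2t$. If $r>c_0d$, for a small absolute constant $c_0$, a dense Gaussian matrix already meets our time bound. So we assume $r\le c_0d$ throughout. In particular $d$ is large.

For a unitary $W$, let $\kappa_W(\alpha)$ be the largest norm of a submatrix that uses at most an $\alpha$ fraction of the rows and of the columns. Call $Q$ *spreading* if $\kappa_Q(\alpha)\le K_0\alpha^{1/16}$ for all $\alpha\in(0,1]$. Here $K_0$ is the absolute constant of Lemma 4.6.

Fix a spreading $Q$. A *probe* is the random unitary
$$W=H_2D'PQD,$$
where $P$ is a uniform permutation and $H_2$ applies the $2\times2$ Hadamard matrix to consecutive pairs of coordinates. Let $J=\lceil C_1r\log(2r)\rceil$ and $\delta=\gamma^2/(64J\sqrt r)$, with $C_1,\gamma$ from Lemma 4.2. The stored matrices are $Q$ and $J$ independent probes $W_1,\dots,W_J$.

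We use three random unitaries.

- $U_{\rm low}=LP'QD$. The coordinates are cut into blocks whose size is the power of two in $[r,2r)$. The matrix $P'$ permutes the blocks uniformly, and $L$ applies an independent Haar unitary to each block.
- $U_{\rm mid}$ is a product of $J$ independent copies of $DW$, each with a fresh probe.
- $U_{\rm high}=\prod_{j\le J}W_j^*\Delta_jW_j$. Each $\Delta_j$ is diagonal with independent entries $e^{i\delta u}$, where $u$ has density proportional to $(1-u^2)^r$ on $[-1,1]$.

Let $\mu$ be the law of a product of a large constant number of independent copies of $U_{\rm high}U_{\rm mid}U_{\rm low}$. Theorem 4.5 supplies a weight $f$ close to $1$, and we put $\nu=f\mu$.

Finally, $A$ is tiled by independent $d\times d$ matrices $\operatorname{Re}(UTV)$, with surplus rows and columns discarded. Here $U,T,V$ are independent and $U,V\sim\nu$. The matrix $T$ is bidiagonal with independent entries: $\chi_{2d},\chi_{2d-2},\dots,\chi_2$ on the diagonal and $\chi_{2d-2},\dots,\chi_2$ below it.

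### 3.2 ANN Search Using ExactLSH

Group the $k$ hashes into tables as usual, and call a data point a candidate if it shares a bucket with the query. With $t=2$, each point is a candidate with the same probability as under E2LSH. The expected recall and the expected number of candidates are therefore unchanged on every dataset. For general $t$, the whole distribution of the recall of the $t-1$ nearest neighbors is unchanged. So are the first $t-1$ moments of the number of candidates.

## 4. Theoretical Analysis

We show that $\hat\mu$ decays fast on all of $\Lambda_{2t}$, and then remove the remaining error by reweighting. The main difficulty is to keep every constant independent of $t$. All proofs are in the Appendix.

### 4.1 Detection of Low-Rank Matrices

For a matrix or vector $Y$ with $d$ rows, let $\|Y\|_{[\alpha]}$ be the largest Frobenius norm of a set of entries that has at most $\alpha d$ members in each column. The first lemma uses the splitting into large and small entries familiar from Krahmer & Ward (2011).

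**Lemma 4.1.** If $W$ is a fixed unitary and $\|Y\|_F\le1$, then
$$\Pr\big[\|WDY\|_{[\alpha]}>2\kappa_W(\sqrt\alpha)+3\alpha^{1/8}\big]\le Ce^{-c\alpha^{3/4}d}.$$

For $B=(B_+,B_-)$ with $B_\pm\in\mathbb C^{d\times r}$, define
$$\Phi(B)=\tfrac12\|B\|_F^2,\qquad X(B)=B_+B_+^*-B_-B_-^*,$$
$$\mathcal B=\{B:\ B_-^*B_+=0,\ \Phi(B)=1\}.$$
For $B\in\mathcal B$, the matrix $X(B)$ has rank at most $2r$ and trace norm $2$, so $\|X(B)\|_F\ge r^{-1/2}$. We say that $W$ *$\gamma$-detects* $X$ if at least $\gamma d$ diagonal entries of $WXW^*$ have modulus at least $\gamma/(d\sqrt r)$.

**Lemma 4.2.** There are absolute constants $\gamma,C_1$ with the following properties.

(a) For each $B\in\mathcal B$, a probe $\gamma$-detects $X(B)$ with probability at least $1-e^{-cd}$.

(b) With probability at least $1-e^{-d}$, the stored probes satisfy the following. For every $B\in\mathcal B$, there is one $W_j$ that $(\gamma/2)$-detects every Hermitian $X'$ with $\|X'-X(B)\|_1\le\gamma^2/(8\sqrt r)$.

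From now on the stored probes are assumed to satisfy (b).

### 4.2 Decay of the Fourier Coefficients

The polynomials that are homogeneous of degree $p$ in $B_+$ and of degree $p$ in $\bar B_-$ form a space of dimension $N_p^2$, where $N_p=\binom{rd+p-1}{p}$. Call such a polynomial $F$ *admissible* if $|F|\le1$ on $\mathcal B$. By homogeneity, an admissible $F$ satisfies $|F(B)|\le\Phi(B)^p$ whenever $B_-^*B_+=0$.

For a random unitary $U$, let
$$\theta_p(U)=\sup\{|\mathbb EF(UB)|:\ F\text{ admissible},\ B\in\mathcal B\}.$$
This is the norm of an averaging operator. Hence $\theta_p\le1$, and $\theta_p$ is submultiplicative over independent factors.

Say that $\lambda$ has *degree* $p$ if its positive entries sum to $p$ and its negative entries sum to $-p$.

**Lemma 4.3.** If $U$ has law $\mu$ and $p\ge1$, then
$$\sum_{\lambda\in\Lambda_r\text{ of degree }p}\dim\pi_\lambda\,\|\hat\mu(\lambda)\|_1\le N_p^4\,\theta_p(U).$$

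**Lemma 4.4.** There is an absolute constant $K$ such that $\theta_p(U)\le N_p^{-c}$ in each of these cases:

(a) $U=U_{\rm low}$ and $p/d\le(Kr)^{-8}$;

(b) $U=U_{\rm mid}$ and $(Kr)^{-8}\le p/d\le(Kr)^8$;

(c) $U=U_{\rm high}$ and $p/d\ge(Kr)^8$.

Part (a) uses cancellation under a random permutation, in the spirit of Bobkov (2005). Parts (b) and (c) shift the phases into the complex plane in order to shrink $\Phi$. This borrows the norm-minimization idea of Kempf & Ness (1979).

### 4.3 The LSH Property of ExactLSH

Approximate designs have been corrected to exact ones before. Alon & Lovett (2013) do so for finite groups. Du et al. (2026) reweight unitary designs of a given finite order, using moments of twice that order. We follow the same principle, but must correct all degrees at once.

**Theorem 4.5.** Let $Q$ be spreading and have at most $S\ge d$ gates. Then $\mu$ is supported on circuits of $O(St\log(2t))$ gates, and there is a continuous $f:\mathrm U(d)\to[1/2,3/2]$ such that $\nu=f\mu$ is a probability measure with the following properties.

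(a) For every $Y\in\mathbb C^{d\times t}$, the law of $UY$ is the same under $\nu$ as under Haar measure.

(b) Given the stored matrices, $\nu$ can be sampled exactly in expected time $O(St\log(2t))$.

The next lemma places small transforms on the vertices of an expander, as Guruswami et al. (2010) do for Euclidean sections of $l_1$.

**Lemma 4.6.** For an absolute constant $K_0$, a polynomial-time randomized algorithm outputs a circuit of $O(d\log d)$ gates that is spreading with probability $1-o(1)$ as $d\to\infty$.

**Theorem 4.7 (Main theorem).** For all $n,k,t\ge1$ there is a valid choice of the stored matrices, and a random choice is valid with probability at least $0.99$. For a valid choice, ExactLSH is evaluated in worst-case time
$$O\big((n+k)\,t\log(2t)\,\log(2\min\{n,k\})\big),$$
and it is sampled in expected time of the same order. For all $v_1,\dots,v_t\in\mathbb R^n$ and all $w>0$, the arrays $(Av_j)_{j\le t}$ and $(h(v_j))_{j\le t}$ have exactly the same laws as under E2LSH.

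**Corollary 4.8.** Let $t\ge2$. For every pair at distance $s$, the $k$ collision events are independent and each has probability $p_w(s)$. In particular, any $j$ concatenated hashes are $(R,R',p_w(R)^j,p_w(R')^j)$-sensitive.

### 4.4 Lower Bounds

In a *linear circuit*, each gate forms a real linear combination of two earlier values.

**Theorem 4.9.**

(a) Let $t\le\min\{n,k\}$. Suppose a family of the form (1) has the law of E2LSH on every $t$ points, and $A$ always has a linear circuit with at most $S$ gates. Then $S\ge t\max\{n,k\}/2$.

(b) A random unitary with property (a) of Theorem 4.5 needs at least $\frac d2\log_2\frac{d+1}2$ unitary gates on average, even for $t=1$.

Part (b) is the entropy argument of Ailon (2013).

## 5. Extension to Other Similarity Metrics

Theorem 4.7 describes the projections before they are rounded. It therefore applies to any scheme that reads its input only through a Gaussian matrix. For example, $\operatorname{sign}(Av)$ has the exact law of SimHash (Charikar, 2002) on any $t$ points. This covers angular similarity and, through the usual norm-padding reduction, maximum inner product search.

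## 6. Conclusion

For $t\le\min\{n,k\}$, reproducing $k$ E2LSH functions on every $t$ points by a linear circuit costs $(n+k)t$ operations, up to a factor $O(\log(2t)\log(2\min\{n,k\}))$. It remains open to close this gap, to choose the stored matrices deterministically, and to make the constants practical.

## References

- Ailon (2013). A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy. *Chicago J. Theor. Comput. Sci.*
- Alon, Lovett (2013). Almost k-wise vs. k-wise independent permutations, and uniformity for general group actions. *Theory of Computing.*
- Bobkov (2005). Generalized symmetric polynomials and an approximate de Finetti representation. *J. Theoret. Probab.*
- Charikar (2002). Similarity estimation techniques from rounding algorithms. *STOC.*
- Chen, Qin, Song, Yao, Zhao (2026). Rapid mixing of parallel Kac's walk: from spheres to Stiefel manifolds. arXiv:2609.37999.
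- Cohen (2016). Ramanujan graphs in polynomial time. *FOCS.*
- Dasgupta, Kumar, Sarlós (2011). Fast locality-sensitive hashing. *KDD.*
- Datar, Immorlica, Indyk, Mirrokni (2004). Locality-sensitive hashing scheme based on p-stable distributions. *SoCG.*
- Du, Cheng, Ma (2026). Low-depth random unitaries without ancillae. arXiv:2609.06528.
- Dumitriu, Edelman (2002). Matrix models for beta ensembles. *J. Math. Phys.*
- Eymard (1964). L'algèbre de Fourier d'un groupe localement compact. *Bull. SMF.*
- Foucart, Rauhut (2013). *A Mathematical Introduction to Compressive Sensing.*
- Guruswami, Lee, Razborov (2010). Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica.*
- Indyk, Motwani (1998). Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC.*
- Kempf, Ness (1979). The length of vectors in representation spaces. *Lecture Notes in Math.* 732.
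- Krahmer, Ward (2011). New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.*
- Le, Sarlós, Smola (2013). Fastfood: approximating kernel expansions in loglinear time. *ICML.*
- Mahabadi, Silwal, Wagner (2026). Random Fourier features in near-linear time. arXiv:2610.14751.
- Marcus, Spielman, Srivastava (2015). Interlacing families IV. *FOCS.*
- Rudelson, Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*
- Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS.*
- Tan, Wang, Xu, Luo, Du (2023). Fast locality sensitive hashing with theoretical guarantee. arXiv:2309.15479.
- Verma, Pratap (2025). Faster and space efficient indexing for locality sensitive hashing. arXiv:2503.06737.
- Vershynin (2018). *High-Dimensional Probability.*

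# Appendix

## A. Proofs

### A.1 Proof of Lemma 4.1

We begin with two estimates. If every row of $Y$ has norm at most $(\beta d)^{-1/2}$, then $\|WDY\|_{[\alpha]}$ is a convex $(\beta d)^{-1/2}$-Lipschitz function of the phases. Fact 2.1(a) gives
$$\Pr\big[\|WDY\|_{[\alpha]}>\mathbb E\|WDY\|_{[\alpha]}+\tau\big]\le Ce^{-c\tau^2\beta d}.\tag{2}$$

For a vector $y$ with $\|y\|\le1$, put $v_i=\sum_j|W_{ij}|^2|y_j|^2$. Then $\sum_iv_i\le1$ and $\mathbb E|(WDy)_i|^4\le2v_i^2$. By Cauchy–Schwarz,
$$\mathbb E\|WDy\|_{[\alpha]}^2\le(2\alpha d\max_iv_i)^{1/2}.\tag{3}$$

Now let $\beta=\sqrt\alpha$ and $\kappa=\kappa_W(\beta)$. The $\lfloor\beta d\rfloor$ largest entries of a unit vector $y$ contribute at most $\kappa$ to $\|WDy\|_{[\alpha]}$. Its other entries have modulus at most $(\beta d)^{-1/2}$, so (3) yields
$$(\mathbb E\|WDy\|_{[\alpha]}^2)^{1/2}\le\kappa+2\alpha^{1/8}.$$
Since $\|\cdot\|_{[\alpha]}^2$ is additive over columns, the same bound holds for every matrix of Frobenius norm at most $1$.

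Finally, the $\lfloor\beta d\rfloor$ largest rows of $Y$ contribute at most $\kappa$. Apply (2) to the remaining rows with $\tau=\alpha^{1/8}$. ∎

### A.2 Proof of Lemma 4.2

**(a)** Rescale $X=X(B)$ so that $\|X\|_F=1$, and put $X'=QDXD^*Q^*$. Let $\varepsilon=1/28$. Fix an absolute constant $\alpha$ so small that the threshold in Lemma 4.1 is at most $\varepsilon$ for every spreading $Q$. We first show that
$$\|X'\|_{[\alpha]}\le1/4\quad\text{except with probability }Ce^{-cd}.\tag{4}$$

Let $X_o$ be the off-diagonal part of $X$. By Lemma 4.1, applied conditionally on $D_1$, the quantity $\|QDX_oD_1^*Q^*\|_{[\alpha]}$ exceeds $\varepsilon$ with probability at most $Ce^{-cd}$. It never exceeds $1$. Apply Fact 2.1(b) with $\Psi=(\|\cdot\|_{[\alpha]}-4\varepsilon)_+$, and then Markov's inequality. This gives $\|QDX_oD^*Q^*\|_{[\alpha]}\le5\varepsilon$, except with probability $Ce^{-cd}$.

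The diagonal part of $X$ commutes with $D$. Its $\lfloor\alpha d\rfloor$ largest entries contribute at most $\kappa_Q(\alpha)\le\varepsilon$. Since $\sum_i|X_{ii}|\le\|X\|_1\le\sqrt{2r}$, its other entries have Frobenius norm at most $\sqrt{2r/(\alpha d)}$. This is at most $\varepsilon$ when $c_0$ is small, which proves (4).

Assume the bound in (4), and consider any set of at most $\alpha^2d^2$ entries of $X'$. At most $\alpha d$ columns contain more than $\alpha d$ of them. Because $X'$ is Hermitian, these columns have total norm at most $\|X'\|_{[\alpha]}$. The whole set therefore has norm at most $1/2$.

So the entries outside the largest $\lfloor\alpha^2d^2\rfloor$ have total squared modulus at least $3/4$, and each has modulus at most $1/(\alpha d)$. Entries smaller than $1/(2d)$ account for at most $1/4$. Hence at least $\alpha^2d^2/2$ entries have modulus at least $1/(2d)$. At least half of that number lie off the diagonal, since $d$ is large.

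After conjugation by $D'P$, call a pair $(2i-1,2i)$ good if its off-diagonal entry $z$ has $|\operatorname{Re}z|\ge1/(4d)$. The expected number of good pairs is at least $\frac d2\cdot\frac{\alpha^2}4\cdot\frac23=\alpha^2d/12$. A transposition in $P$, or a change of one phase, alters this number by at most $2$. By Azuma's inequality it is at least $\alpha^2d/24$, except with probability $e^{-cd}$.

Conjugation by $H_2$ gives each pair two diagonal entries that differ by $2\operatorname{Re}z$. In a good pair, one of them has modulus at least $1/(4d)$. Since $\|X(B)\|_F\ge r^{-1/2}$, part (a) holds with $\gamma=\alpha^2/24$.

**(b)** The set $\mathcal B$ lies on a sphere of radius $\sqrt2$ in real dimension $4rd$. On it, $B\mapsto X(B)$ is $C$-Lipschitz from the Frobenius norm to the trace norm. So $X(\mathcal B)$ has a $\gamma^2/(8\sqrt r)$-net in trace norm of size at most $(Cr)^{2rd}$.

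By (a), a net point escapes $\gamma$-detection by all $J$ probes with probability at most $e^{-cdJ}$. For $C_1$ large, all net points are detected with probability at least $1-e^{-d}$.

Given $B$, take a probe that detects the net point nearest to $X(B)$. Every $X'$ in the statement is within $\gamma^2/(4\sqrt r)$ of that point. The trace norm dominates the $l_1$ norm of the diagonal, so at most $\gamma d/2$ diagonal entries move by more than $\gamma/(2d\sqrt r)$. ∎

### A.3 Proof of Lemma 4.3

Write $\lambda=(a^+_1,\dots,a^+_r,0,\dots,0,-a^-_r,\dots,-a^-_1)$, and put $a^\pm_{r+1}=0$. Let $B_{\pm,j}$ be the columns of $B_\pm$, and define
$$\omega_\pm(B)=\bigotimes_{j\le r}(B_{\pm,1}\wedge\dots\wedge B_{\pm,j})^{\otimes(a_j^\pm-a_{j+1}^\pm)},\qquad\omega(B)=\omega_+(B)\otimes\overline{\omega_-(B)}.$$
The map $\omega$ is $\mathrm U(d)$-equivariant. Let $B^0\in\mathcal B$ have columns $B^0_{+,j}=\sqrt{a_j^+/p}\,e_j$ and $B^0_{-,j}=\sqrt{a_j^-/p}\,e_{d+1-j}$. Then $v=\omega(B^0)/\|\omega(B^0)\|$ is a highest weight vector of weight $\lambda$, and it generates a copy of $\pi_\lambda$.

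Hadamard's inequality and the weighted AM–GM inequality give
$$\|\omega(B)\|\le\prod_{\pm,j}\|B_{\pm,j}\|^{a_j^\pm}\le\|\omega(B^0)\|\,\Phi(B)^p.$$
Hence $F_y(B)=y^*\omega(B)/\|\omega(B^0)\|$ is admissible for every unit vector $y$ in that copy. Evaluating at $WB^0$ shows that $\|\hat\mu(\lambda)\pi_\lambda(W)v\|\le\theta_p$ for every unitary $W$.

By Schur's lemma, $I=\dim\pi_\lambda\int\pi_\lambda(W)vv^*\pi_\lambda(W)^*\,dW$. Multiplying by $\hat\mu(\lambda)$ gives $\|\hat\mu(\lambda)\|_1\le\theta_p\dim\pi_\lambda$.

The map $y\mapsto F_y$ embeds the conjugate of $\pi_\lambda$ in a space of dimension $N_p^2$. Different $\lambda$ give inequivalent subrepresentations, so $\sum\dim\pi_\lambda\le N_p^2$ and $\sum(\dim\pi_\lambda)^2\le N_p^4$. ∎

### A.4 Proof of Lemma 4.4

Fix an admissible $F$ and a point $B\in\mathcal B$. We use the binomial estimates
$$\log N_p\le\min\Big\{p\log\big(e+erd/p\big),\ rd\log\big(e+ep/(rd)\big)\Big\}.\tag{5}$$

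**(a) Low degrees.** Let $q\in[r,2r)$ be the block size and $\ell=d/q$ the number of blocks. For any pair $B'$, put $Z_I=(B'_{-,I})^*B'_{+,I}$, where the subscript $I$ selects the rows of a block. By Fact 2.4(c), $\mathbb E_LF(LB')=G(Z_1,\dots,Z_\ell)$ for a homogeneous polynomial $G$ of degree $p$.

Write $\|Z\|=\sum_I\|Z_I\|_1$. Because $q\ge r$, singular value decompositions show that every tuple $Z$ comes from some $B'$ with $\Phi(B')=\|Z\|$. Thus $|G(Z)|\le\|Z\|^p$ whenever $\sum_IZ_I=0$.

Compose $G$ with the map that subtracts the mean from each $Z_I$. This leaves $G$ unchanged on tuples with sum zero, and gives $|G(Z)|\le(2\|Z\|)^p$ everywhere. By polarization, the symmetric $p$-linear form of $G$ has norm at most $(2e)^p$.

Now take $B'=QDB$, so that $\sum_IZ_I=0$, and put $\sigma_I=\|Z_I\|_1$. Let $\bar G$ be the average of $G$ over all permutations of the blocks. We claim that
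$$|\bar G|\le(2e)^p\,p!\,[x^p]\prod_Ig(x\sigma_I),\qquad g(u)=1+(e^u-1)^2.\tag{6}$$

Multilinear expansion gives $\bar G=\sum_{I_1,\dots,I_p}T_\tau(Z_{I_1},\dots,Z_{I_p})$. Here $\tau$ is the equality pattern of the indices, and $T_\tau$ is a multilinear form of norm at most $(2e)^p$ that depends only on $\tau$. It is symmetric in the positions whose index is not repeated.

Fix the set of unrepeated positions, say of size $s$. Fix also the indices at the other positions, and let $\mathcal I$ be the set of these indices. The remaining sum runs over distinct indices outside $\mathcal I$. It amounts to inserting the following element of the symmetric algebra into the $s$ free positions:
$$s!\,[x^s]\prod_{I\notin\mathcal I}(1+xZ_I)=s!\,[x^s]\prod_{I\notin\mathcal I}\big((1+xZ_I)e^{-xZ_I}\big)\prod_{I\in\mathcal I}e^{-xZ_I}.$$
The equality uses $\sum_IZ_I=0$.

Bound each monomial on the right by its absolute coefficient times the corresponding product of the $\sigma_I$. Given multiplicities $j_I\ge2$ for $I\in\mathcal I$, there are $p!/(s!\prod j_I!)$ ways to assign the positions. With $u=x\sigma_I$, a block outside $\mathcal I$ therefore contributes the series $1+\sum_{j\ge2}(j-1)u^j/j!$. A block inside $\mathcal I$ contributes $e^u(e^u-1-u)$. These two series add up to $g(u)$, which proves (6).

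Put $\alpha=\sqrt{p/d}$ and apply Lemma 4.1 to $B/\sqrt2$. Note that $\sigma_I\le\frac12\|B'_I\|_F^2$, so $\sum_I\sigma_I\le1$. Except with probability $Ce^{-cp(d/p)^{5/8}}$, the $\lfloor\alpha\ell\rfloor$ largest $\sigma_I$ sum to at most $C\alpha^{1/16}$. The others satisfy
$$p\sum\sigma_I^2\le p/(\alpha\ell)=q\alpha\le2\sqrt\alpha.$$

The function $g$ has nonnegative Taylor coefficients, and $\log g(u)\le\min\{2u,3u^2\}$ for $u\ge0$. At $x=p\alpha^{-1/16}$, the product in (6) is therefore at most $e^{Cp}$. It follows that $|\bar G|\le(C\alpha^{1/16})^p$. On the exceptional event we use $|\bar G|\le1$.

For $K$ large this gives $\theta_p\le(p/d)^{cp}$. By (5), $N_p\le(d/p)^{2p}$, which proves (a).

**Complex shifts.** For real diagonal matrices $\phi$, the function $F(e^{i\phi}B)$ is a trigonometric polynomial. Its holomorphic extension to $\phi+i\eta$ is $F(e^{i\phi}B^\eta)$, where $B^\eta=(e^{-\eta}B_+,e^{\eta}B_-)$. The two halves of $B^\eta$ are still orthogonal.

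Let $\rho_i$ be half the squared norm of row $i$ of $B$, so that $\sum_i\rho_i=1$. If all $|\eta_i|\le1/2$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives
$$|F(e^{i\phi}B^\eta)|\le\Phi(B^\eta)^p\le\exp\Big(p\sum_i\big(-\eta_iX(B)_{ii}+4\eta_i^2\rho_i\big)\Big).\tag{7}$$

**(b) Middle degrees.** Consider one factor $DW$, and suppose that $W$ $\gamma$-detects $X(B)$. The average over the uniform phases of $D$ is unchanged by an imaginary shift. Apply (7) to $WB$, with $\eta_i=\frac{\gamma^2}{8\sqrt r}\operatorname{sign}X(WB)_{ii}$. The resulting bound is $e^{-\gamma^4p/(16r)}$.

By Lemma 4.2(a),
$$\theta_p(DW)\le e^{-cp/r}+e^{-cd}\le e^{-c'\min\{p,rd\}/r}.$$
The last step holds because $p/r\ge1/d$ and $d$ is large. In this range of $p$, (5) gives $\log N_p\le C\min\{p,rd\}\log(2r)$. So $J$ factors give $\theta_p\le N_p^{-c}$.

**(c) High degrees.** Choose $j$ for $B$ by Lemma 4.2(b), and condition on every $\Delta_i$ with $i\ne j$. The product $V$ of the factors applied before the $j$th satisfies $\|V-I\|\le J\delta$. It moves $X(B)$ by at most $4J\delta\le\gamma^2/(8\sqrt r)$ in trace norm. So $W_j$ $(\gamma/2)$-detects $X(VB)$.

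Replace $B$ by $W_jVB$, and absorb the unitaries applied after $\Delta_j$ into $F$. Discard the at most $\gamma d/4$ rows with $\rho_i>4/(\gamma d)$. There remains a set $\mathcal T$ of at least $\gamma d/4$ indices with
$$|X(B)_{ii}|\ge\gamma/(2d\sqrt r),\qquad\rho_i\le4/(\gamma d).$$

For each index in $\mathcal T$, deform the integration path $u\in[-1,1]$ to $z=u\pm\sqrt{-1}\,(1-u^2)$, with the sign of $X(B)_{ii}$. The integrand is entire and the endpoints are fixed, so the integral is unchanged. On the new path,
$$|1-z^2|\le5(1-u^2),\qquad|dz/du|\le\sqrt5,\qquad|\eta_i|=\delta(1-u^2).$$

Since $\delta\le\gamma^2/(64\sqrt r)$, this index contributes at most $-\Gamma(1-u^2)$ to the exponent in (7), where $\Gamma=p\delta\gamma/(4d\sqrt r)$. The bound now factors over $\mathcal T$. We have $y^re^{-\Gamma y}\le(r/\Gamma)^r$ for $y\ge0$, and $\int_{-1}^1(1-u^2)^r\,du\ge(3/4)^r$. So for $K$ large each factor is at most
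$$(Cr/\Gamma)^r\le(Cr^4d/p)^r\le(d/p)^{r/2}.$$
Hence $\theta_p\le(d/p)^{\gamma rd/8}$. By (5), $N_p\le(p/d)^{2rd}$, which proves (c). ∎

### A.5 Proof of Theorem 4.5

The circuit uses $O(J)$ copies of $Q$ or $Q^*$ and $O(Jd+rd)$ other gates. This gives the size bound.

**(a)** Let $M\ge3$ be an absolute constant, fixed in part (b). By Lemma 4.4, a constant number of repetitions gives $\theta_p\le N_p^{-M-4}$ for every $p\ge1$. The measure $\mu$ is invariant under a global phase, so $\hat\mu(\lambda)=0$ unless the entries of $\lambda$ sum to zero.

Let $\psi_p$ be the function whose Fourier coefficients equal $\hat\mu(\lambda)$ for $\lambda\in\Lambda_{2t}$ of degree $p$, and vanish otherwise. It is real, because this set of representations is closed under conjugation. By Lemma 4.3, $\|\psi_p\|_{\mathcal A}\le N_p^{-M}$. Put $\psi=\sum_{p\ge1}\psi_p$. Fact 2.4(a) gives
$$\int F\,d\mu=\int F(1+\psi)\,dU\tag{8}$$
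for all $F\in\mathcal P_{2t}$, and hence for uniform limits of such functions.

Let $\Pi$ delete the Fourier coefficients outside $\Lambda_t$. It is a contraction for $\|\cdot\|_{\mathcal A}$ and preserves real functions. Define
$$f=1+\sum_{j\ge1}(-1)^j\sum_{p_1,\dots,p_j\ge1}\Pi\big(\psi_{p_j}\Pi(\cdots\Pi(\psi_{p_1})\cdots)\big).\tag{9}$$

Give a term the *weight* $x=\prod_iN_{p_i}$. By Fact 2.4(b), its norm is at most $x^{-M}$. Since $N_p\ge rd+p-1$, we have $\sum_pN_p^{-2}\le1/2$. So the sum of $x^{-2}$ over all terms is at most $1$. For every cutoff $y$, it follows that:

- at most $y^2$ terms have weight at most $y$;
- the terms of weight above $y$ have total norm at most $y^{2-M}$.

All weights exceed $d$, so $|f-1|\le d^{2-M}\le1/2$.

By construction, $\Pi f=f$ and $f+\Pi(\psi f)=1$. For $F\in\mathcal P_t$, the product $Ff$ is a uniform limit of elements of $\mathcal P_{2t}$. Thus (8) gives
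$$\int Ff\,d\mu=\int F(f+\psi f)\,dU=\int F\,\Pi(f+\psi f)\,dU=\int F\,dU.$$
Taking $F=1$ shows that $\nu$ is a probability measure. Taking $F=\varphi(UY)$ and applying the Stone–Weierstrass theorem proves (a).

**(b)** Draw $U\sim\mu$ and an independent $\xi$ uniform on $[0,2]$, and accept if $\xi<f(U)$. The acceptance probability is $1/2$, and the accepted sample has law $\nu$. Drawing $U$ takes time linear in the circuit size, with each Haar block drawn as a product of plane rotations. It remains to decide the comparison.

A term of weight $x$ can be evaluated in time $O(x^{C_2})$, where $C_2$ does not depend on $M$. To see this, work in the polynomial representation of dimension $N_p^2$, which contains every $\lambda\in\Lambda_r$ of degree $p$. Recall that $d,r,p\le N_p$. Each factor of $\mu$ has a computable average in this representation:

- A fixed unitary acts by substitution.
- Haar measure on a torus, a block group or a permutation group gives the projection onto the invariant vectors. These are found from generators of the group or of its Lie algebra.
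- Each $\Delta_j$ acts diagonally on monomials, and its averages are elementary integrals.

The irreducible components are found from the kernels of the raising operators. Products of functions correspond to tensor products, here of dimension at most $x^2$, and $\Pi$ selects components. Every step is linear algebra of size polynomial in $x$.

For $y=d,2d,4d,\dots$, evaluate the truncation $f_y(U)$ of (9) to weights at most $y$. Stop as soon as $|\xi-f_y(U)|>y^{2-M}$, since the comparison is then decided. The first stage is free, because $f_d=1$. The procedure continues past stage $y$ with probability at most $y^{2-M}$, and the next stage costs $O(y^{C_2+2})$. With $M=C_2+5$ the expected cost is $O(1)$. ∎

### A.6 Proof of Lemma 4.6

**Construction.** Put $\beta=(\log d)^{-16}$. Let $q$ be the power of two in $[8\beta^{-3},16\beta^{-3})$, and let $\ell=d/q$. Suppose we have a random $q\times q$ unitary $V$ with $S_q$ gates, whose law is invariant under a global phase, and such that
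$$\Pr[|y^*Vx|>\tau]\le2e^{-\tau^2(q-1)}\quad\text{for all unit }x,y\text{ and all }\tau>0.\tag{10}$$

Identify the $d$ coordinates with the edges of the graph in Fact 2.3. The left vertices and the right vertices give two partitions into blocks of size $q$. Let $L$ and $L'$ apply independent copies of $V$ to the left blocks. Let $R$ apply one further copy $V_0$ to every right block. Set
$$Q_0=HEH,\qquad Q_1=(HD_2Q_0D_1)^*,\qquad Q=L'RLQ_1.$$
This circuit has $O(d\log d+dS_q/q)$ gates.

It suffices to show $\kappa_Q(\alpha)\le C\alpha^{1/16}$ for dyadic $\alpha\in[1/d,\alpha_0]$, where $\alpha_0$ is a small absolute constant. Let $\mathcal M_\alpha$ be the union of $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor\alpha d\rfloor$. Then $|\mathcal M_\alpha|\le e^{C\alpha\log(e/\alpha)d}$, and testing on these nets loses at most a factor $2$.

**Step 1: the matrix $Q_1$.** The maximum in Fact 2.2 is a convex $\sqrt{s/d}$-Lipschitz function of the signs. By Fact 2.1(a) and a union bound over $s$, with probability $1-o(1)$ we have $\kappa_{Q_0}(\alpha)\le C\sqrt\alpha\log^2d$ for all $\alpha$. Fix such a $Q_0$.

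Put $\eta=\min\{\sqrt\alpha,\beta\}$, so that $\kappa_{Q_0}(\sqrt\eta)\le C\eta^{1/8}$. For a unit vector $v$, Lemma 4.1 gives $\|Q_0D_1v\|_{[\eta]}\le C\eta^{1/8}$, except with probability $Ce^{-c\eta^{3/4}d}$. Remove the $\lfloor\eta d\rfloor$ largest entries of $Q_0D_1v$, and apply (2) and (3) to the rest with $W=H$ and $\tau=\eta^{1/8}$. This gives
$$\Pr\big[\|Q_1^*v\|_{[\alpha]}>C\alpha^{1/16}\big]\le Ce^{-c\eta^{5/4}d}.$$

Condition on $W\in\{L,L'RL\}$, and take a union bound over $v\in W^*\mathcal M_{\eta^2}$ and over $\alpha$. With probability $1-o(1)$, every submatrix of $WQ_1$ with at most $\eta^2d$ rows and $\alpha d$ columns has norm at most $C\alpha^{1/16}$.

The choice $W=L'RL$ settles the case $\alpha\le\beta^2$. For $\alpha>\beta^2$, the choice $W=L$ gives
$$\|LQ_1x\|_{[\beta^2]}\le C\alpha^{1/16}\qquad\text{for all }x\in\mathcal M_\alpha.\tag{11}$$

**Step 2: light blocks.** Let $\alpha>\beta^2$, take $x,y\in\mathcal M_\alpha$, and put $z=Q_1x$. Call a left block *heavy* for a unit vector if it carries squared norm above $1/(\sqrt\alpha\,\ell)$. Split $z=z_h+z_l$ and $y=y_h+y_l$ into heavy and light blocks. Then
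$$y^*Qx=y^*L'RLz_l+y_l^*L'RLz_h+y_h^*L'RLz_h.\tag{12}$$

Condition on everything except $L$. The first term is a sum over blocks of independent centered variables. By (10), it is subgaussian with variance proxy $C/(\sqrt\alpha\,d)$. So its modulus exceeds $\alpha^{1/8}$ with probability at most $Ce^{-c\alpha^{3/4}d}$. The same argument, using $L'$, bounds the second term. For $\alpha_0$ small, the union bound over $x,y,\alpha$ is $o(1)$.

**Step 3: heavy blocks.** By (10) and the same nets in dimension $q$, the bound $\kappa_{V_0}(3\sqrt\alpha)\le2\alpha^{1/8}$ fails with probability at most $2e^{-c\alpha^{1/4}q}$. The sum of these probabilities over dyadic $\alpha\in(\beta^2,\alpha_0]$ is $o(1)$.

The vectors $Lz_h$ and $L'^*y_h$ are supported on a set $\mathcal S$ of at most $2\sqrt\alpha\,\ell$ left blocks. Call a right block *exceptional* if more than $3\sqrt\alpha\,q$ of its coordinates belong to blocks of $\mathcal S$. Applying Fact 2.3 to the indicator of $\mathcal S$ bounds the number of exceptional blocks by
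$$\frac{4|\mathcal S|}{q\alpha}\le\frac{8\ell}{q\beta}\le\beta^2\ell.$$

The vector $Lz_h$ is a restriction of $Lz$ to some of its coordinates. By (11), the exceptional blocks contribute at most $C\alpha^{1/16}$ to the last term of (12). By Cauchy–Schwarz, the other blocks contribute at most $\kappa_{V_0}(3\sqrt\alpha)$. Hence $Q$ is spreading with probability $1-o(1)$, with an absolute constant $K_0$.

**Step 4: size.** A Haar unitary satisfies (10), because its tail is $(1-\tau^2)^{q-1}$. It has $S_q=O(q^2)$. So every large dimension $d$ has a spreading circuit of $O(d\log^{48}d)$ gates.

Use such a circuit in dimension $q$ in Theorem 4.5, with $t=1$. The resulting measure $\mu$ is phase invariant and satisfies $\mu\le2\nu$, so it obeys (10). It has $S_q=O(q\log^{48}q)$. Running the construction again with these blocks gives $O(d\log d+d(\log\log d)^{48})=O(d\log d)$ gates. ∎

### A.7 Proof of Theorem 4.7 and Corollary 4.8

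Call the stored matrices valid if $Q$ is spreading and the probes satisfy Lemma 4.2(b). By Lemmas 4.2 and 4.6, this holds with probability at least $0.99$ once $d$ exceeds an absolute constant. Smaller $d$ are handled by a dense matrix.

Let $G$ be a $d\times d$ matrix whose entries have independent $\mathcal N(0,1)$ real and imaginary parts. Householder reduction gives $G=U_0TV_0$, with $U_0,V_0$ unitary and $T$ as in Section 3.1 (Dumitriu & Edelman, 2002). The law of $G$ is invariant under unitary multiplication on both sides. So $G$ has the law of $UTV$ for independent Haar unitaries $U$ and $V$.

Fix $Y\in\mathbb R^{d\times t}$. By Theorem 4.5, drawing $V$ from $\nu$ instead does not change the law of $VY$. Conditionally on $TVY$, the same holds for $U$. Therefore $\operatorname{Re}(UTV)Y$ has the law of $(\operatorname{Re}G)Y$.

The tiles are independent, and each acts on a fixed set of coordinates of $v_1,\dots,v_t$. So $(Av_j)_j$ has the law that it has under E2LSH. Since $b$ is independent of $A$, so does $(h(v_j))_j$. The corollary is the case of two points.

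There are $O((n+k)/d)$ tiles. By Theorem 4.5 and Lemma 4.6, each is applied, and sampled in expectation, in time $O(d\,t\log(2t)\log d)$. ∎

### A.8 Proof of Theorem 4.9

**(a)** We have $w\,h(sv)/s\to Av$ as $s\to\infty$. So for every $Y\in\mathbb R^{n\times t}$, the matrix $AY$ has the law it would have for Gaussian $A$. Equivalently,
$$\mathbb Ee^{i\operatorname{tr}(Z^TA)}=e^{-\|Z\|_F^2/2}\quad\text{for every }Z\text{ of rank at most }t.$$
In particular, the first $t$ columns of $A$ have a joint density, and so do its first $t$ rows.

There are finitely many wirings with at most $S$ gates. For each of them, $A$ is a polynomial function of at most $2S$ coefficients. A polynomial image of $\mathbb R^{2S}$ has measure zero in every higher dimension. Hence $2S\ge kt$ and $2S\ge nt$.

**(b)** Let $\mathcal E(U)=-\sum_{i,j}|U_{ij}|^2\log_2|U_{ij}|^2$, so that $\mathcal E(I)=0$. In each column $j$, a gate preserves the total squared modulus $s_j$ of the two rows that it touches. It therefore changes the entropy of that column by at most $s_j$, and $\sum_js_j=2$.

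A uniform unit vector $u\in\mathbb C^d$ has $\mathbb E\sum_i|u_i|^4=2/(d+1)$. By Jensen's inequality, its expected entropy is at least $\log_2\frac{d+1}2$. Thus $\mathbb E\,\mathcal E(U)\ge d\log_2\frac{d+1}2$, while each gate adds at most $2$. ∎
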